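# A Short Proof and a Correction of the Convergence Theorem for G-OPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Online Maximum a Posteriori Estimation (G-OPE) is a stochastic Frank–Wolfe method for inferring the topic proportions of a document. Vu, Bui, Than and Ichise state that its iterates converge almost surely to a stationary point. We give a short, elementary proof that, for all parameters, the iterates approach the set of stationary points. We then prove that they converge to a single point, a fact which the original proof assumes, for all but an explicit finite set of values of the Dirichlet parameter. Some exception is unavoidable: we construct topic models in which the iterates almost surely have no limit.

**Keywords.** Topic models, MAP estimation, Frank–Wolfe method, almost sure convergence, non-convex optimization.

## 1 Introduction

Latent Dirichlet Allocation (LDA) [1] describes a document as a mixture of $K$ topics. When the Dirichlet parameter $\alpha$ is below one, finding the most probable mixture is a non-convex problem. Than and Doan [11] proposed the algorithm OPE for it, and Vu et al. [13] extended OPE to G-OPE.

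The main theorem of [13] makes two almost sure claims. The sampled objectives $F_t$ converge to the true objective $f$, and the iterates $\boldsymbol\theta_t$ converge to a local maximum or other stationary point of $f$.

The second claim can mean convergence to the stationary set or, literally, convergence to one point. **The literal claim is false in general, so we cannot prove it for all parameters.** Our contributions are these:

— We prove the first claim, and convergence to the stationary set, for all parameters. The argument takes three displayed formulas.

— We prove the literal claim for all topics whenever $\alpha$ avoids an explicit finite set. This covers every $\alpha>1$, every irrational $\alpha$, and every $\alpha\le 1/K$, including the value $1/K$ used in the experiments of [13]. For the remaining $\alpha$ we prove it for almost all topics, if the document omits at least one vocabulary word.

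— We give a counterexample to the literal claim for every rational $\alpha\in(0,1)$, with a suitable $K$.

**Organization:** Section 2 recalls the problem and earlier arguments. Section 3 contains the convergence theorem and its whole proof. Section 4 gives the counterexample, and Section 5 concludes. Section 6 proves a random walk fact used in the counterexample, and Section 7 treats generic topics.

**Notation:** Vectors and matrices are bold. The unit simplex in $\mathbb R^K$ is $\Delta_K$, with $K\ge2$. For a fixed $\epsilon\in(0,1/K)$ we put
$$\overline\Delta_K=\{\boldsymbol x\in\Delta_K: x_k\ge\epsilon\text{ for all }k\}.$$
A document is a nonzero vector $\boldsymbol d=(d_1,\dots,d_V)$ of word counts. The gradient of $f$ is $f'$, its partial derivatives are $\partial_kf$, and $\mathbb E$ denotes expectation.

## 2 Related Work

Given topics $\boldsymbol\beta_1,\dots,\boldsymbol\beta_K\in\Delta_V$ and $\alpha>0$, the MAP problem is to maximize $f=g_1+g_2$ over $\overline\Delta_K$, where
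$$g_1(\boldsymbol\theta)=\sum_{j:\,d_j>0}d_j\log\sum_{k=1}^K\theta_k\beta_{kj},\qquad g_2(\boldsymbol\theta)=(\alpha-1)\sum_{k=1}^K\log\theta_k.\tag{1}$$
Each word of the document is assumed to have positive probability in some topic, since otherwise $f\equiv-\infty$. As in [9, 13], stationarity is measured by the Frank–Wolfe gap
$$\gamma(\boldsymbol\theta)=\max_{\boldsymbol x\in\overline\Delta_K}\langle f'(\boldsymbol\theta),\boldsymbol x-\boldsymbol\theta\rangle\ge0.$$
The stationary set is $\Theta^*=\{\boldsymbol\theta\in\overline\Delta_K:\gamma(\boldsymbol\theta)=0\}$. It contains every local maximum.

The proofs in [11, 13] sum an ascent inequality, and we keep that idea. Both proofs leave two steps unjustified. First, they use a limit of $\boldsymbol\theta_t$ without establishing that it exists; in [13] this happens between equations (6) and (7). Second, they pass from $\sum_t u_t/t<\infty$ to $u_t\to0$ for a nonnegative sequence, although this alone gives only $\liminf u_t=0$.

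Stationarity of limit points is known for other non-convex Frank–Wolfe schemes. Wai et al. [14], for example, obtain it from Nurminskii's convergence criterion. The second step above can also be repaired by a standard lemma on slowly varying sequences, used in [8]. We replace these tools by one estimate on the squared gap. Taking a power in this way is a device familiar from variants of Barbălat's lemma [5, 10].

The first step is more serious. Bolte, Combettes and Pauwels [2] constructed smooth convex objectives for which Frank–Wolfe iterates diverge, so a proof must use the special form of (1). That function is a weighted sum of logarithms of linear forms, called a master function in the theory of hyperplane arrangements. Its critical points are known to be isolated when certain sums of weights are nonzero [12, Lemma 2.8], and they can otherwise form positive-dimensional sets [3]. We take from this theory the idea of examining sums of weights, including a weight at infinity, and we prove directly the version we need.

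## 3 Convergence of G-OPE

**Algorithm 1** G-OPE [13]

**Input:** $\boldsymbol d$, $\boldsymbol\beta$, $\alpha$, a parameter $p\in(0,1)$, and $\boldsymbol\theta_1\in\overline\Delta_K$.

For $t=1,2,\dots$:

1. Independently draw $f_t=g_1/p$ with probability $p$, and $f_t=g_2/(1-p)$ otherwise.
2. Set $F_t=\frac1t\sum_{h\le t}f_h$.
3. Choose a vertex $\boldsymbol e_t$ of $\overline\Delta_K$ maximizing $\langle F_t'(\boldsymbol\theta_t),\cdot\rangle$.
4. Set $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+(\boldsymbol e_t-\boldsymbol\theta_t)/t$.

The pseudocode of [13] has $\Delta_K$ in step 3, but then $\boldsymbol\theta_2=\boldsymbol e_1$ has zero coordinates, where the logarithms in $g_2$ are singular. We use $\overline\Delta_K$, as do the proof in [13] and the algorithm in [11].

Call $\alpha$ *exceptional* if
$$r(1-\alpha)=\sum_{j\in W}d_j\tag{2}$$
for some $r\in\{1,\dots,K-1\}$ and some set $W$ of words, possibly empty. An exceptional $\alpha$ lies in $(0,1]$ and is a fraction with denominator less than $K$. In particular, no $\alpha\le1/K$ is exceptional.

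**Theorem 1 (Convergence of G-OPE).** *Fix $\boldsymbol d,\boldsymbol\beta,\alpha,p$. With probability one, for every starting point and every way of breaking ties:*

1. *$F_t(\boldsymbol\theta)\to f(\boldsymbol\theta)$ at every $\boldsymbol\theta\in\Delta_K$ where $f$ is defined, infinite values included.*
2. *$\gamma(\boldsymbol\theta_t)\to0$. Hence every limit point of $\boldsymbol\theta_t$ is stationary, and $\operatorname{dist}(\boldsymbol\theta_t,\Theta^*)\to0$.*
3. *If $\Theta^*$ is finite, then $\boldsymbol\theta_t$ converges to a point of $\Theta^*$. This is the case whenever $\alpha$ is not exceptional.*

**Proof:** *Part 1.* Let $S_t$ be the number of times $g_1/p$ is drawn in the first $t$ steps, minus $tp$. Then
$$F_t=A_tg_1+B_tg_2,\qquad A_t=1+\frac{S_t}{tp},\qquad B_t=1-\frac{S_t}{t(1-p)}.\tag{3}$$
By the strong law of large numbers, $A_t,B_t\to1$ almost surely.

*Part 2.* Write $\gamma_t=\gamma(\boldsymbol\theta_t)$, and let $C$ denote constants independent of $t$. The functions $g_1,g_2$ are smooth near the compact convex set $\overline\Delta_K$. On that set, (3) gives $\|F_t'-f'\|\le C|S_t|/t$. The choice of $\boldsymbol e_t$ therefore ensures $\langle f'(\boldsymbol\theta_t),\boldsymbol e_t-\boldsymbol\theta_t\rangle\ge\gamma_t-C|S_t|/t$, and Taylor's formula yields
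$$\frac{\gamma_t}{t}\le f(\boldsymbol\theta_{t+1})-f(\boldsymbol\theta_t)+C\,\frac{1+|S_t|}{t^2}.\tag{4}$$
Since $\mathbb E|S_t|\le(\mathbb ES_t^2)^{1/2}\le\sqrt t$, the series $\sum_t|S_t|/t^2$ has finite mean and is almost surely finite. As $f$ is bounded, summing (4) gives $\sum_t\gamma_t/t<\infty$.

The function $\gamma$ is a maximum of uniformly Lipschitz functions, so $|\gamma_{t+1}-\gamma_t|\le C/t$. Hence
$$\sum_t|\gamma_{t+1}^2-\gamma_t^2|\le\sum_t\Big(\frac{2C\gamma_t}{t}+\frac{C^2}{t^2}\Big)<\infty.\tag{5}$$
Thus $\gamma_t$ converges, and its limit is $0$ because $\sum_t\gamma_t/t<\infty$. Continuity of $\gamma$ and compactness give the rest of part 2.

*Part 3.* A sequence that approaches a finite set with steps tending to zero eventually stays near one point of the set, and so converges. It remains to show that if $\Theta^*$ is infinite, then $\alpha$ is exceptional.

Write $f=\sum_{i\ge1}w_i\log L_i$. The linear forms $L_i$ are the word probabilities, with weights $d_j$, and the $K$ coordinates, with weights $\alpha-1$. Add the form $L_0(\boldsymbol x)=\sum_kx_k$, with the weight $w_0$ that makes $\sum_{i\ge0}w_i=0$.

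Some face of $\overline\Delta_K$ has infinitely many stationary points $\boldsymbol z$ in its relative interior. Each satisfies $\langle f'(\boldsymbol z),\boldsymbol x-\boldsymbol z\rangle=0$ for all $\boldsymbol x$ in the face, that is,
$$\sum_{i\ge0}w_i\frac{L_i(\boldsymbol x)}{L_i(\boldsymbol z)}=0.\tag{6}$$
By linearity, (6) holds for all $\boldsymbol x$ in the complex linear span $X$ of the face. Let $Z$ be the infinite set of all $\boldsymbol z\in X$ such that $L_0(\boldsymbol z)=1$, no $L_i(\boldsymbol z)$ is zero, and (6) holds for every $\boldsymbol x\in X$.

We use a textbook case of Chevalley's theorem [7, Theorem 3.16]: on a subset of $\mathbb C^K$ defined by finitely many polynomial conditions $P=0$ and $Q\ne0$, each coordinate takes either finitely many values or all but finitely many. Hence some coordinate tends to $0$ along a sequence $\boldsymbol z_n\in Z$. Since $\|\boldsymbol z_n\|_1\ge1$, a subsequence of $\boldsymbol z_n/\|\boldsymbol z_n\|_1$ converges to a vector $\boldsymbol v\in X$ with some, but not all, coordinates zero.

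Equation (6) survives rescaling of $\boldsymbol z$. Put $\boldsymbol x=\boldsymbol v$ and $\boldsymbol z=\boldsymbol z_n/\|\boldsymbol z_n\|_1$ in it and pass to the limit:
$$\sum_{i:\,L_i(\boldsymbol v)\ne0}w_i=0,\qquad\text{and so also}\qquad\sum_{i:\,L_i(\boldsymbol v)=0}w_i=0.$$
One of these sums omits $w_0$. It consists of some counts $d_j$ and between $1$ and $K-1$ copies of $\alpha-1$. This is (2). ∎

Parts 1 and 2 replace the whole argument of [13]. They need no normal approximation, no law of the iterated logarithm and no assumed limit. Their proof applies to any sum of two smooth functions on a compact polytope. Part 3 supplies the limit that [13] takes for granted.

## 4 A Counterexample

We now show that part 3 cannot hold unconditionally.

**Theorem 2 (Divergence of G-OPE).** *Let $\alpha\in(0,1)$, and let $m\ge2$ be an integer with $m\alpha\in\mathbb Z$. Put $K=2m$ and fix $\epsilon\in(0,1/K)$. There are $\boldsymbol\beta$ and $\boldsymbol d$ such that, for every $p\in(0,1)$, every starting point and every way of breaking ties, $\boldsymbol\theta_t$ almost surely does not converge.*

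For example, with $K=100$ the iterates converge almost surely when $\alpha=0.01$, but can diverge almost surely when $\alpha=0.02$. The proof occupies Sections 4.1–4.3.

### 4.1 Topics and Document

Put $\kappa=1-\alpha$, and split the topics into two blocks $I,J$ of size $m$. The vocabulary has one word for each block and one word for each pair in $I\times J$. Each topic gives probability $1/(m+1)$ to the word of its block and to each of the $m$ pair words involving it. The document contains each block word $m\kappa$ times and each pair word $M$ times, where $M\ge\epsilon^{-2}$ is an integer.

Let $a$ and $b$ be the means of the coordinates of $\boldsymbol\theta$ over $I$ and $J$, and abbreviate $A_t,B_t$ to $A,B$. For $k\in I$,
$$\partial_kF_t(\boldsymbol\theta)=\frac{\kappa A}{a}+AM\sum_{l\in J}\frac1{\theta_k+\theta_l}-\frac{\kappa B}{\theta_k},\tag{7}$$
and the formula for $J$ is symmetric. By (3),
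$$A-B=\frac{S_t}{tp(1-p)}.$$
Almost surely $AMm>B/\epsilon^2$ for all large $t$, and we consider only such $t$.

The idea is that $f$ is constant on the segment where the coordinates within each block are equal. There $F_t=m\kappa(A-B)\log(ab)+\text{const}$, so the sign of $S_t$ decides which way the iterates move.

### 4.2 Which Topic Is Chosen

Step $t$ chooses a topic $k$ with the largest $\partial_kF_t(\boldsymbol\theta_t)$. Let $N_k(t)$ count the choices of $k$ in the first $t$ steps. Since $\boldsymbol\theta_{t+1}$ is the mean of $\boldsymbol e_1,\dots,\boldsymbol e_t$, its $k$th coordinate is $\epsilon+(1-K\epsilon)N_k(t)/t$.

**(a)** *Within each block, the differences between the counts stay bounded. If the block is chosen infinitely often, they are eventually at most one.*

Hold $a$ and the coordinates in $J$ fixed in (7). Between any two coordinates of $I$, the right side has derivative in $\theta_k$ at most $-AMm+B/\epsilon^2<0$. So a chosen topic has the smallest count in its block. The largest count in a block can therefore rise only when all its counts are equal, and (a) follows.

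By (a), each coordinate of $\boldsymbol\theta_t$ is within $O(1/t)$ of its block mean. Hence, for $k\in I$ and $l\in J$,
$$\partial_kF_t(\boldsymbol\theta_t)-\partial_lF_t(\boldsymbol\theta_t)=\kappa(A-B)\Big(\frac1a-\frac1b\Big)+O(1/t),\tag{8}$$
where the constant may depend on the sample path.

**(b)** *If $S_t<0$, $a>b$, and all coordinates of $\boldsymbol\theta_t$ in $J$ are equal, then step $t$ chooses a topic in $I$. The same holds with the blocks exchanged.*

Let $c=\theta_k$ be the smallest coordinate in $I$. For every $l\in J$, (7) gives
$$\partial_kF_t-\partial_lF_t=\kappa(A-B)\Big(\frac1a-\frac1b\Big)+AM\sum_{i\in I}\frac{\theta_i-c}{(c+b)(\theta_i+b)}-\kappa B\,\frac{a-c}{ac}.$$
The first term is positive. The other two together are at least $(a-c)(AMm-B/\epsilon^2)\ge0$. This proves (b).

### 4.3 The Iterates Have No Limit

Call $(T,2T]$ a *positive window* if $S_t\ge\sqrt T$ throughout it, and a *negative window* if $S_t\le-\sqrt T$ throughout it. Almost surely there are infinitely many windows of each kind (Section 6).

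Let $P_t$ and $Q_t=t-P_t$ count the choices of blocks $I$ and $J$ in the first $t$ steps. Suppose that $\boldsymbol\theta_t$ converges. Then $P_t/t$ tends to some $q$, and also $(P_{2T}-P_T)/T\to q$.

*Case $q\ne1/2$.* Here $1/a-1/b$ has a nonzero limit. In a late window, the main term of (8) has size at least a constant times $T^{-1/2}$, so it dominates the error. Thus late windows of one kind choose only $I$, and late windows of the other kind choose only $J$. This forces both $q=1$ and $q=0$, a contradiction.

*Case $q=1/2$.* By (a), the counts within each block eventually differ by at most one. During a late negative window, $\min(P_t,Q_t)$ grows by $T/2+o(T)$ in unit steps. So at some step $t$ of the window it rises from a multiple of $m$.

For the minimum to rise, the two totals must differ before that step, and the step must choose the block with the smaller total. By symmetry, say that $Q_{t-1}<P_{t-1}$ and that $J$ is chosen. Since $m$ divides $Q_{t-1}$, all counts in $J$ are equal before the step. But then (b) says that $I$ is chosen, a contradiction. This proves Theorem 2. ∎

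For $\alpha=1$ there is a trivial counterexample, of a kind noted in [2]. With identical topics, $F_t$ is constant on the simplex, and ties can be broken so that the iterates oscillate.

## 5 Conclusion

For all parameters, G-OPE almost surely approaches the stationary set, and formulas (3)–(5) suffice to prove it. Convergence to a single point depends on the arithmetic of $\alpha$. For a given $\alpha>0$, it holds for all $K$, $\boldsymbol d$, $\boldsymbol\beta$ and all ways of breaking ties exactly when $\alpha>1$ or $\alpha$ is irrational. For a given $K$, it also holds for every fraction whose reduced denominator is at least $K$.

## 6 Windows of the Random Walk

We use three classical theorems, all found in [4]. The interval $(T,2T]$ is a positive window if
$$S_T\ge2\sqrt T\qquad\text{and}\qquad\max_{T<t\le2T}|S_t-S_T|\le\sqrt T.$$
These events are independent. The probability of the first has a positive limit by the central limit theorem. The second has probability at least $1-p(1-p)\ge3/4$ by Kolmogorov's maximal inequality.

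So the probability of a positive window is bounded away from zero for large $T$, and infinitely many positive windows occur with positive probability. This event is unchanged by permuting finitely many draws. By the Hewitt–Savage zero–one law, it has probability one. The same argument applies to $-S_t$.

## 7 Generic Topics

**Proposition 3.** *Fix $\alpha>0$, $\epsilon$, and a document that omits at least one vocabulary word. For Lebesgue almost every $\boldsymbol\beta\in(\Delta_V)^K$, the set $\Theta^*$ is finite. Hence $\boldsymbol\theta_t$ almost surely converges to a stationary point.*

**Proof:** We may assume that $\boldsymbol\beta$ has positive entries. Parametrize it by all its columns except that of an omitted word. Fix a face of $\overline\Delta_K$ of positive dimension, with direction space $H$. Let $U$ be the set of points with positive coordinates in its affine hull. For $\boldsymbol\theta\in U$, let $\Phi(\boldsymbol\theta,\boldsymbol\beta)$ be the restriction of $\langle f'(\boldsymbol\theta),\cdot\rangle$ to $H$.

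Take a word $j$ with $d_j>0$. Moving its column in a direction $\boldsymbol y\perp\boldsymbol\theta$ changes $f'(\boldsymbol\theta)$ at the rate $d_j\boldsymbol y/\sum_k\theta_k\beta_{kj}$. Since $\boldsymbol\theta\notin H$, these directions produce every linear form on $H$. So $\Phi$ is a submersion.

The parametric form of Sard's theorem [6, Chapter 2] states that a regular value of a smooth map $\Phi$ is a regular value of $\Phi(\cdot,\boldsymbol\beta)$ for almost every $\boldsymbol\beta$. For such $\boldsymbol\beta$ the zeros of $\Phi(\cdot,\boldsymbol\beta)$ are isolated, because $\dim U=\dim H$. Only finitely many of them lie in the compact face, and they include all stationary points in its relative interior. There are finitely many faces and vertices, so $\Theta^*$ is finite, and Theorem 1 applies. ∎
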